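# THE PRICE OF STRUCTURE IN KRONECKER APPROXIMATION: OPTIMAL EXPONENTS FOR UNITARY, ORTHOGONAL, PERMUTATION, AND STOCHASTIC FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kronecker product of unitary, orthogonal, permutation, or stochastic matrices is a matrix of the same kind. This paper asks whether the converse is stable. If a matrix of one of these kinds resembles some Kronecker product, how closely must it resemble one whose factors are of that kind? Let $\omega$ and $\kappa$ be its largest correlations with an unrestricted and with a structured product of $d$ factors. For unitary matrices, and for orthogonal matrices when $d=2$, the optimal bound is $\kappa\ge\omega^2$. For permutation matrices, $\kappa\ge\omega^{\gamma}$ with $\gamma=\log(9/2)/\log(3/2)\approx3.71$, and no smaller exponent serves for all $d$. Real orthogonal matrices obey no power law that is uniform in $d$. Instead, there are explicit thresholds $1=w_0>w_1>w_2>\cdots$, with $w_1\approx0.4217$, such that for fixed $w$ strictly between $w_{k+1}$ and $w_k$, the least $\kappa$ compatible with $\omega\ge w$ is of exact order $d^{-k/2}$. For stochastic matrices and two $n\times n$ factors, the worst ratio of the structured to the unrestricted error is of exact order $\sqrt n$.

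**Key words.** structured Kronecker approximation, polar decomposition, product unitary, cut norm, permutation matrix, stochastic matrix

**AMS subject classifications.** 15A69, 15A60, 15B10, 15B51, 65F99

## 1. Introduction.

Given a matrix $A$ of order $N=n_1\cdots n_d$ with $d\ge2$, consider the two errors

$$\Delta(A):=\min_{B_i}\|A-B_1\otimes\cdots\otimes B_d\|_F,\qquad \Delta_{\mathcal G}(A):=\min_{Q_i\in\mathcal G(n_i)}\|A-Q_1\otimes\cdots\otimes Q_d\|_F. \tag{1.1}$$

Here $B_i$ is an arbitrary matrix of order $n_i$. The class $\mathcal G$ consists of the unitary ($\mathcal U$), real orthogonal ($\mathcal O$), permutation ($\mathcal P$), or column stochastic ($\mathcal M$) matrices. The scalar field $\mathbb F$ is $\mathbb C$ for $\mathcal U$ and $\mathbb R$ otherwise.

Each class is closed under Kronecker products [12]. Guan, Jiang, Dong, and Chu [6, Section 4.2] take up the converse task of finding structured factors. They design alternating methods for the orthogonal and the stochastic cases and study their convergence. We ask what the structure costs when $A$ already has it. For two factors and a nonnegative or symmetric positive definite $A$, it costs nothing [13]. For the four classes above, it is not evident that $\Delta_{\mathcal G}(A)$ is even comparable to $\Delta(A)$.

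For the three groups, correlations carry more information than errors. Let $\langle X,Y\rangle:=\operatorname{Re}\operatorname{tr}(X^*Y)$ and, for $A\in\mathcal G(N)$, define

$$\omega(A):=\max_{\|B_i\|_F^2=n_i}\frac{\langle A,B_1\otimes\cdots\otimes B_d\rangle}{N},\qquad \kappa_{\mathcal G}(A):=\max_{Q_i\in\mathcal G(n_i)}\frac{\langle A,Q_1\otimes\cdots\otimes Q_d\rangle}{N}.$$

Then $\kappa_{\mathcal G}\le\omega\le1$ and

$$\Delta^2=N(1-\omega^2),\qquad \Delta_{\mathcal G}^2=2N(1-\kappa_{\mathcal G}). \tag{1.2}$$

The closest earlier work comes from quantum information. The product unitary test of Harrow and Montanaro [7, Section 7] detects $\omega$, whereas the quantity of interest is $\kappa_{\mathcal U}$. They pass from one to the other by the inequality $\kappa_{\mathcal U}\ge2\omega^2-1$. This is the best general bound known to us, and it says nothing when $\omega\le1/\sqrt2$. The underlying test for product states has since been analyzed optimally [1]. The rounding of a dominant Kronecker term to unitary factors is also studied in [9] for matrices near a product.

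We obtain the following bounds. The first three are independent of the sizes $n_i$.

a. For unitary $A$, $\kappa_{\mathcal U}\ge\omega^2$ and $\Delta_{\mathcal U}\le\sqrt2\,\Delta$, and both bounds are optimal. The same holds for orthogonal $A$ when $d=2$, where one sweep of the polar method of [6], suitably started, achieves the bound.

b. For orthogonal $A$ with $\omega\ge w$, the least possible $\kappa_{\mathcal O}$ is of order $d^{-k/2}$ when $w_{k+1}<w<w_k$. The threshold $w_k$ is the largest $L^1$ distance from a normalized Gaussian exponential to the polynomials of degree less than $k$. In particular, a positive bound independent of $d$ exists above $w_1\approx0.4217$ and does not exist below it.

c. For permutation matrices, $\kappa_{\mathcal P}\ge\omega^\gamma$ with $\gamma=\log(9/2)/\log(3/2)$. This exponent is optimal when $d$ is unrestricted. For fixed $d$, allowing a constant factor, the optimal exponent is $3$.

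d. For stochastic $A$ and two factors of order $n$, the worst ratio $\Delta_{\mathcal M}/\Delta$ is of order $\sqrt n$.

Items b and c are the main contributions. In Section 2, we reduce the unitary and orthogonal problems to questions about bounded functions on a box. Section 3 settles item a, for which classical tools suffice. Section 4 treats the other three items, each by a different argument.

## 2. Basic theory.

Write $[n]:=\{1,\ldots,n\}$, and let $\mathsf E$ denote the average over $\mathcal X:=[n_1]\times\cdots\times[n_d]$. A *product* is a function $h(x)=\prod_ih_i(x_i)$. It is *normalized* if $h_i\ge0$ and $\mathsf Eh_i^2=1$ for all $i$. The cut norm of $f$ is

$$\|f\|_{\mathbb F}:=\max\{|\mathsf Efh|:\ h\text{ is a product with }h_i:[n_i]\to\mathbb F,\ |h_i|\le1\}.$$

By convexity, the maximum is attained with $|h_i|\equiv1$.

**LEMMA 2.1.** *Let $A\in\mathcal G(N)$ with $\mathcal G=\mathcal U$ or $\mathcal O$. There are a function $f:\mathcal X\to\mathbb F$ and a normalized product $g$ such that*

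$$|f|\le1,\qquad \mathsf Efg=\omega(A),\qquad \|f\|_{\mathbb F}\le\kappa_{\mathcal G}(A).$$

*Proof.* Take singular value decompositions $B_i=U_i\operatorname{diag}(g_i)V_i^*$ of factors attaining $\omega(A)$. Put $U=\bigotimes U_i$ and $V=\bigotimes V_i$, and let $f$ be the diagonal of $V^*A^*U$. Then $|f|\le1$, and

$$\operatorname{tr}(A^*U\operatorname{diag}(h)V^*)=N\,\mathsf Efh$$

for every $h$. A scalar of modulus one can be absorbed in a factor, so the choice $h=g$ gives the real number $N\omega(A)$. If $|h_i|\equiv1$, then $U_i\operatorname{diag}(h_i)V_i^*\in\mathcal G(n_i)$, which gives the last inequality. □

The bound of [7] follows at once, over either field. The angle between $A$ and $B=\bigotimes B_i$ is $\arccos\omega$. The angle between $B$ and $UV^*$ is no larger, because its cosine is $\mathsf Eg\ge\mathsf Efg$. Adding the angles gives

$$\kappa_{\mathcal G}\ge2\omega^2-1,\qquad\Delta_{\mathcal G}\le2\Delta. \tag{2.1}$$

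The next lemma turns bounded functions back into matrices.

**LEMMA 2.2.** *Let $d\ge2$, let $f:\mathcal X\to[-1,1]$, let $g$ be a normalized product, and let $\epsilon>0$. For all large $\ell$ there is a diagonal matrix $A$ with diagonal entries $\pm1$ such that, for the factor sizes $\ell n_1,\ldots,\ell n_d$,*

$$\omega(A)\ge\mathsf Efg-\epsilon,\qquad\kappa_{\mathcal O}(A)\le\|f\|_{\mathbb R}+\epsilon,\qquad\kappa_{\mathcal U}(A)\le\|f\|_{\mathbb C}+\epsilon.$$

*Proof.* Replace every index by $\ell$ copies, and extend $f$ and $g$ accordingly. The cut norms of $f$ do not change, since each $h_i$ can be averaged over the copies. Choose independent random signs $F(x)$ with means $f(x)$.

For a fixed product $h$ of signs, Hoeffding's inequality bounds the probability that $|\mathsf E(F-f)h|>\tau$ by $2\exp(-\tau^2\ell^dN/2)$. There are at most $2^{\ell\sum n_i}$ such products. Since $d\ge2$, some choice of $F$ satisfies $\|F-f\|_{\mathbb R}\le\tau$ when $\ell$ is large. Splitting each $h_i$ into real and imaginary parts gives $\|F-f\|_{\mathbb C}\le2^d\tau$. Also $|\mathsf E(F-f)g|\le\tau\max g$.

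Take $A=\operatorname{diag}(F)$ with $\tau$ small. The choice $B_i=\operatorname{diag}(g_i)$ gives the first inequality. The other two hold because $\langle A,\bigotimes Q_i\rangle$ depends only on the diagonals of the $Q_i$. □

## 3. Two cases settled by classical tools.

### 3.1. Unitary factors.

The following proof is Thorin's interpolation argument [2, Chapter 1]. For functions of two variables, its use in comparing the cut norm with the spectral norm is well known [8].

**THEOREM 3.1.** *Every unitary $A$ satisfies $\kappa_{\mathcal U}(A)\ge\omega(A)^2$ and $\Delta_{\mathcal U}(A)\le\sqrt2\,\Delta(A)$. Conversely, for every $d\ge2$, $0<w<1$, and $\epsilon>0$, there is a real orthogonal $A$ with $\omega(A)\ge w-\epsilon$ and $\kappa_{\mathcal O}(A)\le\kappa_{\mathcal U}(A)\le w^2+\epsilon$. In particular, the constant $\sqrt2$ cannot be lowered.*

*Proof.* Take $f$ and $g$ from Lemma 2.1, and let $\Psi(z):=\mathsf Efg^{2z}$, with $0^z:=0$. This function is entire and is bounded on the strip $0\le\operatorname{Re}z\le1$. On the left edge, $|\Psi|\le\|f\|_{\mathbb C}\le\kappa_{\mathcal U}$. On the right edge, $|\Psi|\le\mathsf Eg^2=1$. The three lines theorem gives $\omega=\Psi(1/2)\le\sqrt{\kappa_{\mathcal U}}$, and (1.2) gives the bound on the error.

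For the converse, we may assume that $w^2n_1$ is an integer. Apply Lemma 2.2 to the indicator $f$ of $\{x_1\le w^2n_1\}$ and to $g=f/w$. Here $\mathsf Efg=w$ and $\|f\|_{\mathbb C}=w^2$. □

### 3.2. Two orthogonal factors.

For $d=2$, complex numbers can be avoided and rectangular factors allowed. Let $A\in\mathbb R^{m_1m_2\times n_1n_2}$ with $m_i\ge n_i$, and define a linear map $\mathscr L$ by

$$\langle A,B\otimes C\rangle=\langle B,\mathscr L(C)\rangle.$$

The unrestricted problem is solved by a dominant singular pair of $\mathscr L$ [13]. The polar method [6, Algorithm 5] alternates the steps

$$Q_1\leftarrow\operatorname{polar}(\mathscr L(Q_2)),\qquad Q_2\leftarrow\operatorname{polar}(\mathscr L^*(Q_1)), \tag{3.1}$$

where $\operatorname{polar}(Z)$ is any matrix with orthonormal columns that maximizes $\langle\cdot,Z\rangle$. For general $A$, the structured problem contains the noncommutative Grothendieck problem and is NP-hard [3]. For $A$ with orthonormal columns, a single sweep has a guarantee.

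**THEOREM 3.2.** *Suppose that $A$ has orthonormal columns. Start (3.1) with a dominant right singular vector $C$ of $\mathscr L$ in place of $Q_2$. After the first sweep, and after every later one,*

$$\|A-Q_1\otimes Q_2\|_F\le\sqrt2\,\min_{B',C'}\|A-B'\otimes C'\|_F.$$

*In particular, $\kappa_{\mathcal O}\ge\omega^2$ for orthogonal matrices when $d=2$.*

*Proof.* Write $\mathscr L(C)=\sigma B$ and $\mathscr L^*(B)=\sigma C$ with $\|B\|_F=\|C\|_F=1$. Let $\|\cdot\|_*$ be the nuclear norm. Choose unit vectors $\mathbf u,\mathbf v$ with $\langle C,\mathbf u\mathbf v^\top\rangle=\|C\|_2$. Since $\|A\|_2=1$,

$$\sigma\|C\|_2=\langle A,B\otimes\mathbf u\mathbf v^\top\rangle\le\|B\|_*.$$

The first sweep has $\langle Q_1,B\rangle=\|B\|_*$, and therefore

$$\langle A,Q_1\otimes Q_2\rangle=\|\mathscr L^*(Q_1)\|_*\ge\frac{\langle\mathscr L^*(Q_1),C\rangle}{\|C\|_2}=\frac{\sigma\|B\|_*}{\|C\|_2}\ge\sigma^2.$$

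The squared error is thus at most $2(n_1n_2-\sigma^2)$, which is twice the unrestricted optimum. Later sweeps do not increase it. □

No assumption on rank is needed. By Theorem 3.1, the constant $\sqrt2$ is optimal.

## 4. Three cases with different behavior.

### 4.1. Many orthogonal factors.

We now determine the order of

$$K_d(w):=\inf\{\kappa_{\mathcal O}(A):\ A\text{ is orthogonal and }\omega(A)\ge w\},$$

where the infimum ranges over all sizes $n_1,\ldots,n_d$. Let $Z$ be a standard normal variable with distribution function $\Phi$. Put $G_t(z):=e^{tz-t^2}$, so that $\mathsf EG_t(Z)^2=1$. Define

$$E_k(t):=\min_{\deg P<k}\mathsf E|G_t(Z)-P(Z)|,\qquad w_k:=\max_{t\ge0}E_k(t), \tag{4.1}$$

where $P$ is a real polynomial and $P=0$ when $k=0$. The maximum exists because $E_k$ is continuous and $E_k(t)\le E_0(t)=e^{-t^2/2}$.

**LEMMA 4.1.** *The numbers $w_k$ decrease strictly from $w_0=1$ to $0$. For each $k\ge1$, there are $t>0$ and a function $F$ with $|F|\le1$ and finitely many discontinuities such that*

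$$\mathsf EF(Z)Z^j=0\quad(0\le j<k),\qquad \mathsf EF(Z)G_t(Z)=w_k.$$

*Proof.* Let $k\ge1$. Since $E_k(0)=0$ and $E_k(t)>0$ for $t>0$, the maximum in (4.1) occurs at a positive $t$. In particular, $w_1<1$.

Fix any $t>0$ and a minimizing $P$. By Rolle's theorem, $G_t-P$ has at most $k$ real zeros. Put $F=\operatorname{sign}(G_t-P)$. Differentiation in the coefficients of $P$ shows that $F$ is orthogonal to the polynomials of degree less than $k$. Hence $\mathsf EFG_t=E_k(t)$.

Some polynomial of degree at most $k$ has the same sign as $F$ almost everywhere, and so is not orthogonal to $F$. Thus $E_{k+1}(t)<E_k(t)$, and consequently $w_{k+1}<w_k$.

Finally, $E_k(t)\to0$ as $k\to\infty$, because polynomials are dense in Gaussian $L^2$. Dini's theorem and the bound $E_k(t)\le e^{-t^2/2}$ make the convergence uniform. □

For $k=1$ we have $F(z)=\operatorname{sign}z$, and so

$$w_1=\max_{t\ge0}\,e^{-t^2/2}(2\Phi(t)-1)\approx0.4217.$$

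For $k=2$, the sign changes are at the quartiles of $Z$, and $w_2\approx0.225$.

**THEOREM 4.2.** *Let $k\ge0$ be an integer and let $w_{k+1}<w<w_k$. There are positive constants $c$ and $C$, depending only on $w$, such that*

$$c\,d^{-k/2}\le K_d(w)\le C\,d^{-k/2}\qquad\text{for all }d\ge2.$$

For $k=1$, the example behind the upper bound is essentially the majority function. We use the standard Fourier analysis on the cube [11]. The duality between $L^1$ polynomial approximation and bounded functions with vanishing low-order coefficients also appears in [4].

*Proof of the upper bound.* Since $K_d\le1$, we may assume that $k\ge1$ and that $d$ is large. Take $t$ and $F$ from Lemma 4.1. On $\mathcal X=\{\pm1\}^d$, put $Z_d=d^{-1/2}\sum x_i$. Choose a polynomial $R_d$ of degree less than $k$ so that

$$F(Z_d)-R_d(Z_d)\mathbf 1_{\{|Z_d|\le1\}} \tag{4.2}$$

is orthogonal to $1,Z_d,\ldots,Z_d^{k-1}$. This is a linear system for the coefficients of $R_d$. By the central limit theorem, with convergence of moments, its matrix tends to a positive definite matrix and its right side tends to zero. Hence $R_d\to0$. Dividing (4.2) by a factor $1+o(1)$, we obtain a symmetric function $f_0$ with $|f_0|\le1$.

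Write $x^I=\prod_{i\in I}x_i$ and $\hat f_0(I)=\mathsf Ef_0x^I$. By symmetry, $\hat f_0(I)$ depends only on $|I|$. The sum $\sum_{|I|=j}x^I$ is a polynomial of degree $j$ in $Z_d$, so $\hat f_0(I)=0$ for $|I|<k$. Parseval's identity gives $|\hat f_0(I)|\le\binom d{|I|}^{-1/2}$.

Fix $0<\rho<1$, and let $T_\rho$ be the self-adjoint averaging operator with $T_\rho x^I=\rho^{|I|}x^I$. Put $f=T_\rho f_0$, so that $|f|\le1$. The products of signs on the cube are the functions $\pm x^I$. Separating the ranges $|I|\le d/2$ and $|I|>d/2$, we find

$$\|f\|_{\mathbb R}\le\max\Big\{\tbinom dk^{-1/2},\ \rho^{d/2}\Big\}=O(d^{-k/2}).$$

Now take the normalized product with factors

$$g_i=\Big(1+\frac{tx_i}{\rho\sqrt d}\Big)\Big(1+\frac{t^2}{\rho^2d}\Big)^{-1/2}.$$

Uniformly on the cube, $T_\rho g=\exp(tZ_d-t^2/2-t^2/(2\rho^2)+o(1))$, and $\mathsf E(T_\rho g)^2\le1$. Therefore

$$\mathsf Efg=\mathsf Ef_0T_\rho g\longrightarrow w_k\,e^{-t^2(\rho^{-2}-1)/2}.$$

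The limit exceeds $w$ if $\rho$ is close enough to $1$. Lemma 2.2 completes the proof. □

For the lower bound, let $\|h\|_V$ be the infimum of $\sum|c_j|$ over all representations $h=\sum c_jh^{(j)}$ in which each $h^{(j)}$ is a product with factors in $[-1,1]$. This is the projective tensor norm. It satisfies

$$\|hh'\|_V\le\|h\|_V\|h'\|_V,\qquad|\mathsf Efh|\le\|f\|_{\mathbb R}\|h\|_V. \tag{4.3}$$

The plan is to approximate $g$ in $L^1$ by a function of norm $O(d^{k/2})$. The large fluctuations of the $g_i$ can be reproduced at a cost independent of $d$. The small ones combine into a Gaussian exponential, and each degree of a polynomial approximation to it costs a factor of order $\sqrt d$.

*Proof of the lower bound.* Suppose that $\inf_dd^{k/2}K_d(w)=0$. For each integer $m\ge4$, let $C_m$ be the constant in (4.9) below, which depends only on $m$, $w$, and $k$. By Lemma 2.1, there are $d$, a real $f$, and a normalized product $g$, all depending on $m$, with

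$$|f|\le1,\qquad\mathsf Efg\ge w,\qquad\|f\|_{\mathbb R}\le\frac{d^{-k/2}}{mC_m}. \tag{4.4}$$

All limits below are taken as $m\to\infty$. Put $\delta=1/m$, $\Lambda=2\log(1/w)$, and $\mu_i=\mathsf Eg_i\le1$. Since $\prod\mu_i=\mathsf Eg\ge w$, we have

$$\sum_i\mathsf E(g_i-1)^2=2\sum_i(1-\mu_i)\le\Lambda. \tag{4.5}$$

*Step 1. Splitting the factors.* Let $L_i=\{|g_i-1|>\delta\}$. Let $a_i$ be the mean of $g_i$ on the complement of $L_i$, with $a_i=1$ if the complement is empty. Thus $|a_i-1|\le\delta$. Define

$$(\bar g_i,\eta_i):=\begin{cases}(g_i,\ 0)&\text{on }L_i,\\ (a_i,\ g_i/a_i-1)&\text{off }L_i.\end{cases}$$

Then $|\eta_i|\le3\delta$, $\mathsf E\bar g_i=\mu_i$, and $g=\bar g\prod(1+\eta_i)$ with $\bar g=\prod\bar g_i$.

Let $\widetilde{\mathsf E}$ denote expectation under the product probability measure with density $\bar g/\mathsf Eg$. Under this measure, the $\eta_i$ are independent and centered. Since $\bar g_i$ is a conditional expectation of $g_i$, their variances satisfy

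$$v_i=\frac{\mathsf E(g_i-\bar g_i)^2}{a_i\mu_i}\le\frac{1-\mu_i^2}{(1-\delta)\mu_i}\le\frac{\mu_i^{-2}-1}{1-\delta}.$$

Put $t_m^2=\sum v_i$. Using $v_i\le9\delta^2$ and $\log(1+y)\ge y/(1+y)$, we obtain

$$w\le\mathsf Eg\le\exp\Big(-\frac{1-\delta}{1+9\delta^2}\cdot\frac{t_m^2}{2}\Big). \tag{4.6}$$

Hence $t_m^2\le3\Lambda$. Pass to a subsequence along which $t_m\to t$.

Convergence in distribution, in probability, and in $L^q$ will refer to the new measure. By Lindeberg's theorem, $S:=\sum\eta_i$ converges in distribution to $tZ$. The variance of $\sum\eta_i^2$ is at most $9\delta^2t_m^2$, so $\sum\eta_i^2\to t^2$ and $\sum|\eta_i|^3\to0$ in probability. It follows that

$$\sum\log(1+\eta_i)-(S-t^2/2)\to0\quad\text{in probability}. \tag{4.7}$$

We also record that any sum $Y$ of independent centered variables, bounded by $1$ and of total variance at most $3\Lambda$, satisfies

$$\widetilde{\mathsf E}e^{\lambda Y}\le\exp(3\Lambda e^{|\lambda|}),\qquad\lambda\in\mathbb R. \tag{4.8}$$

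Indeed, $e^{\lambda y}\le1+\lambda y+y^2e^{|\lambda|}$ for $|y|\le1$.

*Step 2. The small fluctuations.* Let $S_\pm=\sum\max(\pm\eta_i,0)$. These sums have the same mean $b$, and $b\le\sum\sqrt{v_i}\le\sqrt{3\Lambda d}$. With $R=m\sqrt d$, define

$$S':=Re^{b/R}\big(e^{-S_-/R}-e^{-S_+/R}\big).$$

Each $e^{-S_\pm/R}$ is a product with factors in $[0,1]$. Thus $\|S'\|_V\le2me^{\sqrt{3\Lambda}}\sqrt d$. Put $Y_\pm=S_\pm-b$, so that $S=Y_+-Y_-$. Taylor's theorem gives

$$|S'-S|\le\frac{Y_+^2e^{|Y_+|}+Y_-^2e^{|Y_-|}}{2R}.$$

By (4.8), $S'-S\to0$ in $L^q$ for every finite $q$.

*Step 3. The large fluctuations.* Put $u_i=\min(1,a_i/\bar g_i)$, with $u_i=1$ where $\bar g_i=0$, and let $u=\prod u_i$. On $L_i$ we have $g_i\le(m+1)|g_i-1|$. Since $a_i\ge1/2$ and $\mu_i\ge w$, (4.5) gives

$$\widetilde{\mathsf E}\log(1/u)\le\sum_i\frac{\mathsf E\mathbf 1_{L_i}g_i^2}{a_i\mu_i}\le\frac{2(m+1)^2\Lambda}{w}.$$

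By Markov's inequality, there is an integer $M$, depending only on $m$ and $w$, such that

$$\chi:=1-(1-u)^M\in[0,1]\quad\text{satisfies}\quad\widetilde{\mathsf E}(1-\chi)\le1/m.$$

We have $\|u\|_V\le1$. Also $\bar gu=\prod\min(\bar g_i,a_i)$, so $\|\bar gu\|_V\le\prod a_i$. The inequality $a_i(1-\mathsf E\mathbf 1_{L_i})\le\mu_i\le1$ implies $a_i\le1+2\mathsf E\mathbf 1_{L_i}$. By (4.5), $\sum\mathsf E\mathbf 1_{L_i}\le m^2\Lambda$. Hence

$$\|\bar g\chi\|_V=\Big\|\bar gu\sum_{j<M}(1-u)^j\Big\|_V\le2^Me^{2m^2\Lambda}.$$

The constant used in (4.4) is

$$C_m:=2^Me^{2m^2\Lambda}\big(2me^{\sqrt{3\Lambda}}\big)^k. \tag{4.9}$$

*Step 4. The approximation.* Fix a polynomial $P$ of degree at most $k$ such that

$$\mathsf E|e^{tZ-t^2/2}-P(tZ)|=e^{t^2/2}E_{k+1}(t),$$

taking $P=1$ if $t=0$. Let $C'$ be the sum of the absolute values of its coefficients, and put $h=\bar g\chi P(S')$. Steps 2 and 3 give $\|h\|_V\le C'C_md^{k/2}$. Moreover,

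$$\mathsf E|g-h|=\mathsf Eg\cdot\widetilde{\mathsf E}\Big|\prod(1+\eta_i)-\chi P(S')\Big|.$$

By (4.7) and Steps 2 and 3, the last variable converges in distribution to $|e^{tZ-t^2/2}-P(tZ)|$. It is bounded in $L^2$ by (4.8), because $0\le\prod(1+\eta_i)\le e^S$. Its expectation therefore converges. Together with (4.6), this yields

$$\limsup\mathsf E|g-h|\le E_{k+1}(t)\le w_{k+1}.$$

On the other hand, (4.3) and (4.4) give

$$w\le\mathsf Ef(g-h)+\mathsf Efh\le\mathsf E|g-h|+C'/m.$$

Thus $w\le w_{k+1}$, a contradiction. □

The factor $\sqrt2$ of Theorem 3.2 therefore does not survive the passage to many real factors.

**COROLLARY 4.3.** *The supremum of $\Delta_{\mathcal O}(A)/\Delta(A)$, over all $d$ and all orthogonal $A$ with $\Delta(A)>0$, lies between $\sqrt{2/(1-w_1^2)}\approx1.56$ and $2$.*

*Proof.* The upper bound is (2.1). For $w_2<w<w_1$, Theorem 4.2 gives $K_d(w)\to0$. Apply (1.2) and let $w$ increase to $w_1$. □

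### 4.2. Permutation factors.

Let $\pi$ be a bijection of $\mathcal X$, and let $A$ have its ones at the positions $(x,\pi(x))$. Then $\kappa_{\mathcal P}(A)$ is the largest fraction of points at which $\pi$ agrees with a coordinatewise bijection $(\sigma_1(x_1),\ldots,\sigma_d(x_d))$. Put

$$\theta:=\log_2\frac32,\qquad\gamma:=2+\frac1\theta=\frac{\log(9/2)}{\log(3/2)}\approx3.7095.$$

The exponent $\gamma$ comes from an inequality for a single factor.

**LEMMA 4.4.** *Let $\mu$ be a probability distribution on $[n]\times[n]$ with marginals $r$ and $c$. On its support, put $p=\mu(x,y)/r(x)$ and $q=\mu(x,y)/c(y)$. Define*

$$I:=\sum\mu\log\frac{\mu}{rc},\qquad L:=\sum\mu\,\Big|\log\frac pq\Big|.$$

*Then $I+\theta L\le\log n$ and $I+L\le\log(2n)$.*

*Proof.* By Jensen's inequality, for any $\vartheta\ge0$,

$$I+\vartheta L\le\log\sum_{x,y}\max(p,q)^{1+\vartheta}\min(p,q)^{1-\vartheta}. \tag{4.10}$$

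Each nonzero row of $p$ and each nonzero column of $q$ is a probability vector. For $\vartheta=1$, the sum is thus at most $\sum(p+q)\le2n$.

For $\vartheta=\theta$, put $\beta=1-\theta$ and $\lambda=3\beta-1$. Note that $2^{-\beta}=3/4$, $\beta>2/5$, and $0<\lambda<1/4$. Let $\zeta$ be the continuous function on $[0,1]$ with $\zeta(0)=0$, slope $\lambda$ on $[1/4,3/4]$, and slope $-\lambda$ elsewhere. Put $\psi(s)=s+\zeta(s)\ge0$. We need three properties of $\psi$.

a. *If $(s_j)$ is a probability vector, then $\sum\psi(s_j)\le1$.* On $[0,1/2]$, the function $-\zeta$ is nonnegative and concave, hence subadditive. The claim is clear if all $s_j\le1/2$. If, say, $s_1>1/2$, then $-\sum_{j>1}\zeta(s_j)\ge-\zeta(1-s_1)=\zeta(s_1)$.

b. *$2s^\beta\le1+\psi(s)$.* On $[0,3/4]$, the right side is at least $\frac32+3\beta(s-\frac12)$, which is the tangent to the concave left side at $1/2$. On $[3/4,1]$, the right side equals $2-(2-3\beta)(1-s)$. Since $\beta>2/5$, this is at least the tangent $2-2\beta(1-s)$ at $1$.

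c. *$s^{1+\theta}\le\psi(s)$.* For $s\ge1/2$, we have $\psi(s)\ge s$. For $s\le1/2$, we have $s^\theta\le2/3$ and $\psi(s)\ge(1-\lambda)s$.

Properties b and c show that, for all $s,s'\in[0,1]$,

$$2s^{1+\theta}(s')^{\beta}\le s^{1+\theta}(1+\psi(s'))\le\psi(s)+\psi(s').$$

The sum in (4.10) is therefore at most $\frac12\sum(\psi(p)+\psi(q))$. By property a, this is at most $n$. □

We combine the factors by the standard method of converting weighted sums into entropies and using subadditivity; see [5].

**THEOREM 4.5.** *Every permutation matrix $A$ satisfies*

$$\kappa_{\mathcal P}(A)\ge\omega(A)^\gamma,\qquad\kappa_{\mathcal P}(A)\ge2^{-d/2}\omega(A)^3,\qquad\Delta_{\mathcal P}(A)\le\sqrt\gamma\,\Delta(A).$$

*No inequality $\kappa_{\mathcal P}\ge c\,\omega^{\gamma'}$ with $c>0$ and $\gamma'<\gamma$ holds for all $d$ and all sizes. For any fixed $d\ge2$, no such inequality with $\gamma'<3$ holds for all sizes.*

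*Proof.* Since $A\ge0$, there are matrices $B_i\ge0$ with $\|B_i\|_F=1$ such that

$$\omega\sqrt N=\sum_x\prod_iB_i(x_i,\pi(x)_i).$$

Let $X$ be a random point whose distribution is proportional to the summands, and let $Y=\pi(X)$. Let $p_i,q_i,I_i,L_i$ be the quantities of Lemma 4.4 for the distribution of $(X_i,Y_i)$. With $H$ denoting entropy, put

$$h_i=\tfrac12(H(X_i)+H(Y_i)),\qquad J_i=\log n_i-I_i,\qquad s=\sum h_i-H(X).$$

Then $H(X_i,Y_i)=2h_i-I_i$. Since $H(X)=H(Y)$, subadditivity gives $s\ge0$.

The choice of $X$ gives $\log(\omega\sqrt N)=H(X)+\sum\mathsf E\log B_i(X_i,Y_i)$. The squared entries of $B_i$ form a probability distribution, so Gibbs' inequality gives $\mathsf E\log B_i(X_i,Y_i)\le-\frac12H(X_i,Y_i)$. Hence

$$\log\omega\le-s-\tfrac12\sum J_i. \tag{4.11}$$

Let $D_i=\min(p_i,q_i)$, extended by zero off the support. Its row and column sums are at most $1$. It is therefore dominated entrywise by a convex combination of permutation matrices [10, Chapter 2]. It follows that

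$$N\kappa_{\mathcal P}\ge\sum_x\prod_iD_i(x_i,\pi(x)_i).$$

By Jensen's inequality, the logarithm of the right side is at least $H(X)+\sum\mathsf E\log D_i(X_i,Y_i)$. Since $2\log D_i=\log(p_iq_i)-|\log(p_i/q_i)|$, we have $\mathsf E\log D_i(X_i,Y_i)=I_i-h_i-L_i/2$. Thus

$$\log\kappa_{\mathcal P}\ge-s-\sum(J_i+L_i/2). \tag{4.12}$$

Lemma 4.4 gives $L_i\le J_i/\theta$ and $L_i\le J_i+\log2$. Substitute each in (4.12) and compare with (4.11), using $s\ge0$. This proves the first two inequalities. The third follows from (1.2) and $1-\omega^\gamma\le\frac\gamma2(1-\omega^2)$.

It remains to prove optimality. Fix an even $d$ and an integer $m\ge2$, and let $\ell$ be large. Index each factor by the pairs $(u,j)\in[\ell]\times\{0,\ldots,m\}$. Let $B$ be the zero-one matrix that joins $(u,j)$ to $(u,j')$ when exactly one of $j,j'$ is zero. Then $\|B\|_F^2=2m\ell$ and $N=((m+1)\ell)^d$.

For $u\in[\ell]^d$ and $T\subset[d]$ with $|T|=d/2$, let the *cell* $\mathcal X_{u,T}$ consist of the points $((u_i,j_i))_{i\le d}$ with $j_i=0$ exactly when $i\in T$. There are $W=\ell^d\binom d{d/2}$ cells, each with $m^{d/2}$ points. Choose $\pi$ at random as follows, with all choices independent. It maps each $\mathcal X_{u,T}$ onto $\mathcal X_{u,T^c}$ by a uniform bijection, and it permutes the points outside the cells uniformly.

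The matrix $B^{\otimes d}$ has a one at $(x,\pi(x))$ for every $x$ in a cell. Therefore

$$\omega\ge\frac{Wm^{d/2}}{(2m\ell)^{d/2}\sqrt N}=2^{-d}\binom d{d/2}\Big(\frac2{m+1}\Big)^{d/2}\ge\frac1{d+1}\Big(\frac2{m+1}\Big)^{d/2}. \tag{4.13}$$

Now fix a coordinatewise bijection $\sigma$. At most one $x\in\mathcal X_{u,T}$ has $\sigma(x)\in\mathcal X_{u,T^c}$, because this requires $x_i=(u_i,0)$ for $i\in T$ and $\sigma_i(x_i)=(u_i,0)$ for $i\notin T$. The number of agreements of $\pi$ and $\sigma$ in the cells is thus a sum of $W$ independent indicators, each of mean at most $m^{-d/2}$. Outside the cells, the probability of at least $j$ agreements is at most $1/j!$.

By Hoeffding's inequality, the total exceeds $2Wm^{-d/2}$ with probability at most $e^{-c'\ell^d}$ for large $\ell$, where $c'>0$ depends only on $m$ and $d$. There are only $e^{O(\ell\log\ell)}$ choices of $\sigma$. Since $\binom d{d/2}\le2^{d-1}$, some $\pi$ satisfies

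$$\kappa_{\mathcal P}\le\frac{2Wm^{-d/2}}{N}\le\Big(\frac4{m(m+1)^2}\Big)^{d/2}. \tag{4.14}$$

For $m=2$, the bounds (4.13) and (4.14) read $\omega\ge(2/3)^{d/2}/(d+1)$ and $\kappa_{\mathcal P}\le(2/9)^{d/2}$. Letting $d\to\infty$ excludes every $\gamma'<\gamma$. Taking $d=2$ and letting $m\to\infty$ excludes every $\gamma'<3$. Appending identity factors extends the latter example to any fixed $d$. □

### 4.3. Stochastic factors.

For the three groups, the structured error is always within a factor $2$ of the unrestricted one. For stochastic matrices, no constant factor suffices even when $d=2$. Below, $\mathsf J$ denotes a square stochastic matrix with all entries equal, of the order required by the context. Note that $\|\mathsf J\|_F=1$.

**THEOREM 4.6.** *Let $d=2$ and $n=\max(n_1,n_2)$. Every column stochastic $A$ satisfies $\Delta_{\mathcal M}(A)\le40\sqrt n\,\Delta(A)$. When $n_1=n_2=n\ge2$, the matrix $A=\frac12(I\otimes I+\mathsf J\otimes\mathsf J)$ satisfies*

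$$\Delta_{\mathcal M}(A)\ge\tfrac15\sqrt{n-1}\,\Delta(A)>0.$$

*Proof.* We begin with the example. It has Kronecker rank two, and $0<\Delta(A)\le1/2$. Put $I'=I-\mathsf J$, so that $\|I'\|_F^2=n-1$. Stochastic factors have the form $\mathsf J+B'$ and $\mathsf J+C'$ with $B',C'\perp\mathsf J$. Their squared error is

$$\|B'-\tfrac12I'\|_F^2+\|C'-\tfrac12I'\|_F^2+\|B'\otimes C'-\tfrac12I'\otimes I'\|_F^2.$$

If $y$ and $z$ are the coefficients of $B'$ and $C'$ along $I'$, this is at least

$$(n-1)\big[(y-\tfrac12)^2+(z-\tfrac12)^2+(yz-\tfrac12)^2\big].$$

If $y$ and $z$ are both within $1/8$ of $1/2$, then $yz\le25/64$. The bracket is therefore always at least $1/100$, which proves the lower bound.

For the upper bound, let $\delta=\Delta(A)$ be attained by $B\otimes C$. Since $A\ge0$, we may take $B$ and $C$ nonnegative and nonzero. Let $s(U)$ be the sum of the column maxima of $U$. Since $A$ is stochastic, all nonnegative $U,V$ of unit Frobenius norm satisfy

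$$\langle U,B\rangle\langle V,C\rangle\le s(U)s(V)+\delta. \tag{4.15}$$

Put $\tau=2\delta$ if $\delta\le1/2$, and $\tau=\sqrt\delta$ otherwise. We claim that

$$\langle U,B\rangle\langle V,C\rangle\le(s(U)+\tau)(s(V)+\tau). \tag{4.16}$$

This follows from (4.15) unless $\delta\le1/2$ and $s(U),s(V)<1/2$. In that case, put $\bar b=\langle\mathsf J,B\rangle$ and $\bar c=\langle\mathsf J,C\rangle$. Since $\langle\mathsf J\otimes\mathsf J,A\rangle=1$, we have $\bar b\bar c\ge1-\delta\ge(1+\delta)^{-2}$. Apply (4.15) to the pairs $(U,\mathsf J)$ and $(\mathsf J,V)$ and multiply. Then (4.16) follows, because $(1+\delta)(s+\delta)\le s+2\delta$ for $s,\delta\le1/2$.

By (4.16), we can rescale $B$ and $C$, keeping their product, so that

$$\langle U,B\rangle\le s(U)+\tau,\qquad\langle V,C\rangle\le s(V)+\tau \tag{4.17}$$

for all such $U,V$. Let $B_1$ be the projection of $B$ onto the closed convex set of matrices dominated entrywise by a stochastic matrix. The support function of this set is $s(U)$ for $U\ge0$ and is infinite otherwise. Hence $\|B-B_1\|_F\le\tau$. Also $B_1\ge0$, since taking the positive part keeps it in the set and moves it no farther from $B$. Spread the missing mass of each column of $B_1$ uniformly to obtain a stochastic $\hat B$. Construct $\hat C$ in the same way.

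If $\delta>1/2$, the spreading moves $B_1$ by at most $1$. Thus $\|B-\hat B\|_F\le\rho:=\sqrt\delta+1$.

If $\delta\le1/2$, let $\mathbf b$ be the vector of column sums of $B$. Testing $A-B\otimes C$ against $(\mathbf 1\mathbf z^\top)\otimes\mathsf J$ for unit vectors $\mathbf z$ gives $\|\mathbf 1-\bar c\,\mathbf b\|_2\le\sqrt{n_1}\,\delta$. By (4.17), $\bar c\le1+2\delta$. The positive part of $\mathbf 1-\mathbf b$ therefore has norm at most $3\sqrt{n_1}\,\delta$. The missing masses of $B_1$ then have norm at most $5\sqrt{n_1}\,\delta$, and spreading them moves $B_1$ by at most $5\delta$. Thus $\|B-\hat B\|_F\le\rho:=7\delta$.

The same bounds hold for $C$. In both cases $\rho\le7\delta$ and $\rho^2\le25\delta$. Since $\|\hat B\|_F,\|\hat C\|_F\le\sqrt n$, we conclude that

$$\|A-\hat B\otimes\hat C\|_F\le\delta+2\sqrt n\,\rho+\rho^2\le40\sqrt n\,\delta.\qquad\square$$

## 5. Conclusion.

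The four classes pass to Kronecker products in the same way, but their approximate converses are quite different. Unitary and permutation matrices obey power laws that are independent of the sizes and the number of the factors, with optimal exponents $2$ and $\log(9/2)/\log(3/2)$. Orthogonal matrices follow the unitary law for two factors. With many factors, the order of their guaranteed correlation changes at each of the Gaussian thresholds $w_1,w_2,\ldots$. Stochastic matrices can lose a factor of order $\sqrt n$ in the error with only two factors, and in that setting they lose no more.

Theorem 4.2 does not cover the threshold values $w=w_k$, and its lower bound does not come with an explicit constant. We have also not determined the best constants in the error bounds for permutation factors and for many orthogonal factors.
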